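# Proper Losses, Convexity, and Worst-Case Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Moduli of convexity rank proper losses by how well their regret controls the $L^1$ error of a class probability estimate. We ask how the losses rank when the cost is counted in samples, constants included. For binary labels and well-specified models, we answer this in two steps. First, every convex proper loss ties with maximum likelihood in the worst case. Empirical risk minimization against $M$ wrong models has $L^1$ error at least $\varepsilon$ with probability at most $M\{(1+\varepsilon)e^{-\varepsilon}\}^n$. The bound does not depend on the loss, its exponent is attained by a convex loss, and no rule for selecting a model improves the leading term $\varepsilon^2/2$ of that exponent. Second, under a continuity assumption, we determine the leading constant in the sample complexity of a general proper loss. The optimal losses are exactly those whose weight functions lie in a band previously known as a necessary condition for convexity. The log loss is the only loss that is exactly optimal at every accuracy, and the tie breaks down with three or more labels.

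## 1. Introduction

Bao (2023) compared proper losses through bounds of the form $|\eta-\hat\eta|\le\psi(R_\ell(\eta,\hat\eta))$, where $\eta$ is a class probability, $\hat\eta$ is its estimate, and $R_\ell$ is the regret of the loss $\ell$. The $L^1$ distance is a useful target because it controls the regrets of classification and ranking. The rate $\psi$ is read off from the modulus of convexity of the generalized entropy, and the resulting hierarchy puts the squared loss ahead of the log loss. As that paper cautions, a regret bound does not account for the data needed to make the regret small. Classical statistics suggests the opposite order, since the log loss gives maximum likelihood.

We therefore ask: *which proper losses need the fewest samples to guarantee a given $L^1$ error?* Unlike a modulus, this number does not change when the loss is rescaled, so its leading constant is meaningful. The constant is also needed, because many standard losses share the same order.

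Suppose that we minimize the empirical loss over a class consisting of the true class probability function and $M$ competitors. Our first main theorem (Theorem 3) implies that, for *every* proper loss that is convex in the predicted probability,

$$
n\ \ge\ \frac{\ln(M/\gamma)}{\varepsilon-\ln(1+\varepsilon)}=(2+O(\varepsilon))\,\frac{\ln(M/\gamma)}{\varepsilon^2} \tag{1}
$$

samples give $L^1$ error below $\varepsilon$ with probability at least $1-\gamma$. The constant $2$ is necessary even for the log loss. Convexity, which is usually imposed for computational reasons, thus already implies worst-case statistical optimality.

Our second main theorem (Theorem 7) covers nonconvex losses. For a loss with weight function $w$, the constant $2$ becomes $2/\mathrm{eff}(\ell)$, where

$$
\mathrm{eff}(\ell):=\sup_{t\ge0}\ \inf_{0<s<1}\ \bigl\{t\,w(s)-t^2w(s)^2\,s(1-s)\bigr\}. \tag{2}
$$

This formula identifies all optimal losses. It also shows, for example, that the spherical loss has efficiency $\sqrt2-\frac12$. The same number governs smooth parametric models (Proposition 11). Two rigidity results mark the limits of the phenomenon: only the log loss is exactly optimal at every $\varepsilon$ (Proposition 5), and with three or more labels an optimal separable loss must have the curvature of the log loss below probability $\frac12$ (Proposition 12).

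**Related work.** Agarwal (2014), Bao (2023), and Bao and Takatsu (2025) bound the estimation error by the population regret. Mey and Loog (2021) obtain finite-sample $L^1$ rates by combining such inequalities with excess risk bounds. These works do not determine the leading constant of the sample complexity.

Our upper bounds use exponential moments of the excess loss, a standard method (Zhang, 2006; van Erven et al., 2015; Grünwald and Mehta, 2020). For the log and squared losses, the upper bound with constant $2$ is classical, through the Hellinger affinity and Hoeffding's lemma, respectively. What is new here is a sharp moment inequality for all convex proper losses and the classification of the optimal ones. The band in Theorem 7 was derived by Reid and Williamson (2010, Section 6) as a necessary condition for convexity. To our knowledge, its statistical meaning has not been observed.

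Comparing tests by error exponents goes back to Chernoff (1952), and Lerch et al. (2017) discuss the Neyman–Pearson optimality of the log loss for a fixed pair of forecasts. Proposition 11 is in the spirit of the worst-case efficiency bounds for least squares of Bloomfield and Watson (1975).

## 2. Review of proper losses and sample complexity

This section fixes the class of losses and the quantities to be evaluated.

**Notation.** We write $\sigma^2(s):=s(1-s)$, and $\mathrm{kl}(\tau\,\|\,\eta)$ for the Kullback–Leibler divergence between Bernoulli distributions. We set

$$
I(\varepsilon):=-\tfrac12\ln(1-\varepsilon^2)=\mathrm{kl}\bigl(\tfrac12\,\big\|\,\tfrac{1\pm\varepsilon}2\bigr).
$$

In pointwise statements, $\eta\in[0,1]$ is a true probability and $q\in[0,1]$ is a prediction. Outcomes of probability zero are omitted from expectations.

**Proper losses.** Throughout, a binary proper loss is given by

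$$
\ell(0,q)=\int_0^q s\,w(s)\,\mathrm ds,\qquad \ell(1,q)=\int_q^1(1-s)\,w(s)\,\mathrm ds. \tag{3}
$$

The *weight function* $w\ge0$ is not almost everywhere zero, and both integrals are finite for $0<q<1$. Up to additive constants, Eq. (3) covers every nonconstant proper loss that is continuous on $[0,1]$, with values in $[0,\infty]$, and locally absolutely continuous on $(0,1)$ (Shuford et al., 1966; Reid and Williamson, 2010). The weight is the second derivative of the negative generalized entropy, and the regret is $R_\ell(\eta,q)=\int_\eta^q(s-\eta)w(s)\,\mathrm ds$.

The loss is *convex* if $\ell(0,\cdot)$ and $\ell(1,\cdot)$ are convex. In that case $w$ has a version for which $sw(s)$ is nondecreasing and $(1-s)w(s)$ is nonincreasing. The first property excludes downward jumps and the second excludes upward jumps, so this version is continuous. Moreover $w(\frac12)>0$, since otherwise the two properties would force $w\equiv0$.

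**Problem setup.** A problem consists of a probability space $(\mathcal X,\mu)$, a class $\mathcal F$ of at most $M+1$ measurable functions $\mathcal X\to[0,1]$, and a true function $\eta\in\mathcal F$. We observe $n$ independent pairs with $X_i\sim\mu$ and $\mathbb P(Y_i=1\mid X_i)=\eta(X_i)$. Empirical risk minimization *fails* if some minimizer of $\sum_i\ell(Y_i,\hat\eta(X_i))$ over $\hat\eta\in\mathcal F$ has $\|\hat\eta-\eta\|_{L^1(\mu)}\ge\varepsilon$.

Let $P_\ell(n,\varepsilon,M)$ be the supremum of the failure probability over all problems. The *error exponent* and the *sample complexity* are

$$
E_\ell(\varepsilon):=\liminf_{n\to\infty}-\frac1n\ln P_\ell(n,\varepsilon,1),
$$

$$
n_\ell(\varepsilon,\gamma,M):=\inf\{n_0\mid P_\ell(n,\varepsilon,M)\le\gamma\text{ for all }n\ge n_0\}.
$$

We use Cramér's theorem in the following form (Chernoff, 1952). If $Z_1,Z_2,\dots$ are i.i.d., take finitely many values, have positive mean, and are negative with positive probability, then

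$$
-\frac1n\ln\mathbb P\Bigl(\sum_{i\le n}Z_i\le0\Bigr)\to-\min_{t\ge0}\ln\mathbb Ee^{-tZ_1}.
$$

For the event that a Bernoulli$(\eta)$ sample mean crosses a level $\tau$, the limit is $\mathrm{kl}(\tau\,\|\,\eta)$.

## 3. Main results

We prove the inequality for convex losses (Theorem 3) and then the efficiency formula (Theorem 7). The supporting statements are proved in Appendix A.

### 3.1. Preparation: Tempered regret

A regret measures only the mean of the excess loss. The following variant also accounts for its fluctuations.

**Definition 1 (Tempered regret)** *For $t>0$ and $\eta,q\in[0,1]$, let*

$$
T_t(\eta,q):=1-\mathop{\mathbb E}_{Y\sim\eta}\exp\bigl(-t\{\ell(Y,q)-\ell(Y,\eta)\}\bigr).
$$

Up to scale, this is the Hellinger-transformed excess risk of Grünwald and Mehta (2020). For interior points, $T_t/t\to R_\ell$ as $t\to0$. A convex minorant of $T_t$ plays the role that the biconjugated modulus plays in Bao (2023).

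**Lemma 2** *Let $\ell$ be a proper loss.*

*(a) If $T_t(\eta,q)\ge\varphi(|\eta-q|)$ for all $\eta,q$, where $\varphi$ is convex and nondecreasing on $[0,1]$, then $P_\ell(n,\varepsilon,M)\le M(1-\varphi(\varepsilon))^n$.*

*(b) Let $0<\eta<q<1$. If $\int_\eta^qw=0$, then $E_\ell(q-\eta)=0$. Otherwise,*

$$
E_\ell(q-\eta)\le\min\{\mathrm{kl}(\tau\,\|\,\eta),\ \mathrm{kl}(\tau\,\|\,q)\},\qquad\text{where }\ \tau=\tau(\eta,q):=\frac{\int_\eta^qs\,w(s)\,\mathrm ds}{\int_\eta^qw(s)\,\mathrm ds}.
$$

*In particular, $E_\ell(\varepsilon)\le I(\varepsilon)$ for all $\varepsilon\in(0,1)$.*

The ceiling $I(\varepsilon)$ is the Chernoff information between the constant models $\frac{1\pm\varepsilon}2$. It therefore limits the worst-case exponent of every rule that selects a member of $\mathcal F$, whether or not the rule minimizes a loss (Chernoff, 1952).

For later use, put $u:=tw$. For $0<\eta<q<1$, Eq. (3) gives

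$$
1-T_t(\eta,q)=\eta e^{B}+(1-\eta)e^{-A},\qquad A:=\int_\eta^qs\,u(s)\,\mathrm ds,\quad B:=\int_\eta^q(1-s)u(s)\,\mathrm ds. \tag{4}
$$

It suffices to prove our lower bounds on $T_t$ in this range. The case $q=1$ follows by monotone convergence. The case $\eta=0$ follows by dropping the term $\eta e^B$ and letting $\eta\to0$. The case $q<\eta$ follows by exchanging the labels, which preserves all our hypotheses.

### 3.2. Main result 1: Convex losses are optimal

The first result is a Pinsker-type inequality whose right-hand side does not depend on the loss.

**Theorem 3 (Tempered regret of convex losses)** *Let $\ell$ be a convex proper loss and let $t=2/w(\frac12)$. For all $\eta,q\in[0,1]$,*

$$
T_t(\eta,q)\ \ge\ 1-(1+|\eta-q|)\,e^{-|\eta-q|}. \tag{5}
$$

*For the Poisson loss, given by $w(s)=1/s$, equality holds whenever $0<\eta\le q$.*

**Proof** Let $a(s):=su(s)$. By convexity, $a$ is continuous and nondecreasing, and $(1-s)u(s)$ is nonincreasing. Both equal $1$ at $s=\frac12$. Hence

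$$
\frac s{1-s}\le a(s)\le1\quad\text{for }s\le\tfrac12,\qquad 1\le a(s)\le\frac s{1-s}\quad\text{for }s\ge\tfrac12. \tag{6}
$$

We compare $\ell$ with the Poisson loss, for which $a\equiv1$. Fix $\eta\in(0,1)$, write $x:=q-\eta$, and define for $q\in[\eta,1)$

$$
F(q):=\int_\eta^q(a(s)-1)\frac{1-s}s\,\mathrm ds,\qquad C(q):=\int_\eta^q(a(s)-1)\,\mathrm ds.
$$

In Eq. (4), we have $B=F+\ln(q/\eta)-x$ and $A=C+x$. Thus Eq. (5) is equivalent to

$$
D(q):=1+x-qe^{F}-(1-\eta)e^{-C}\ge0.
$$

For the Poisson loss, $F=C=D=0$, which proves the equality statement. In general, $D(\eta)=0$. Writing $\beta:=a(q)$ and $m:=1-1/\beta$, we compute

$$
\begin{aligned}
D'(q)&=1-e^F-(\beta-1)(1-q)e^F+(\beta-1)(1-\eta)e^{-C}\\
&=\beta\,(1+mx-e^F)-(\beta-1)D,
\end{aligned}
$$

where the second line substitutes $(1-\eta)e^{-C}=1+x-qe^F-D$. Therefore $(e^CD)'=e^C\beta(1+mx-e^F)$, and it suffices to show that

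$$
F(q)\le\ln(1+mx)\qquad\text{for every }q\in(\eta,1). \tag{7}
$$

*Case $q\le\frac12$.* Here $m\le0$ and $\beta\ge q/(1-q)$. For $s=q-z$ with $0\le z\le x$,

$$
\beta(1+mz)=\beta+(\beta-1)z\ge\frac{q+(2q-1)z}{1-q}\ge\frac{q-z}{1-q}\ge\frac s{1-s}>0.
$$

Since $a(s)-1\le\beta-1=m\beta$, the integrand of $F$ is at most

$$
m\beta\,\frac{1-s}s\le\frac m{1+mz}.
$$

Integrating over $z\in[0,x]$ gives Eq. (7).

*Case $q>\frac12$.* Here $0\le m<1$. The integrand of $F$ is nonpositive for $s\le\frac12$. Replacing $\eta$ by $\max\{\eta,\frac12\}$ can therefore only increase the left side of Eq. (7) and decrease the right side, so we assume $\eta\ge\frac12$. If $\beta=1$, both sides vanish.

Otherwise, Eq. (6) and $a(s)\le\beta$ bound the integrand by

$$
\min\Bigl\{2-\frac1s,\ (\beta-1)\Bigl(\frac1s-1\Bigr)\Bigr\}.
$$

Both expressions equal $m$ at $c:=\beta/(1+\beta)$. Since $|1/s-1/c|\ge|s-c|$, the integrand is at most $m-(c-s)$ for $s\le c$, and at most $m-(\beta-1)(s-c)$ for $s\ge c$. Let $x_1$ and $x_2$ be the lengths of the parts of $[\eta,q]$ to the left and right of $c$. Then

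$$
F(q)\le mx-\frac{x_1^2+(\beta-1)x_2^2}2\le mx-\frac{mx^2}2\le mx-\frac{(mx)^2}2\le\ln(1+mx).
$$

The second inequality is Cauchy–Schwarz, using $x_1+x_2=x$ and $1+\frac1{\beta-1}=\frac1m$. This proves Eq. (7). ■

The right side of Eq. (5) is convex in $|\eta-q|$ on $[0,1]$, so Lemma 2 applies directly and yields Eq. (1).

**Corollary 4 (Error exponents of convex losses)** *Every convex proper loss satisfies $P_\ell(n,\varepsilon,M)\le M\{(1+\varepsilon)e^{-\varepsilon}\}^n$ and*

$$
\varepsilon-\ln(1+\varepsilon)\ \le\ E_\ell(\varepsilon)\ \le\ -\tfrac12\ln(1-\varepsilon^2)\qquad(0<\varepsilon<1). \tag{8}
$$

*The Poisson loss attains the lower bound for all $\varepsilon\le\frac23$. The log loss attains the upper bound for all $\varepsilon$.*

Both ends of Eq. (8) are $\varepsilon^2/2+O(\varepsilon^3)$. All convex losses therefore tie to leading order, including the asymmetric ones. Exact optimality, in contrast, determines the loss.

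**Proposition 5** *A proper loss, convex or not, satisfies $E_\ell(\varepsilon)=I(\varepsilon)$ for all $\varepsilon\in(0,1)$ if and only if it is a positive multiple of the log loss.*

### 3.3. Main result 2: Efficiency of general losses

We next determine how much is lost without convexity.

**Definition 6** *A proper loss is* tame *if $w$ is positive and continuous on $(0,1)$ and $\sigma^2(s)w(s)$ has a limit in $[0,\infty]$ at each endpoint. Its* worst-case efficiency *$\mathrm{eff}(\ell)$ is given by Eq. (2).*

Convex losses are tame, by Eq. (6) and the monotonicity of $sw(s)$ and $(1-s)w(s)$.

**Theorem 7 (Exact sample complexity)** *For a tame proper loss, $E_\ell(\varepsilon)=(\mathrm{eff}(\ell)+o(1))\,\varepsilon^2/2$ as $\varepsilon\to0$. Moreover, with the convention $2/0=\infty$,*

$$
\frac{\varepsilon^2\,n_\ell(\varepsilon,\gamma,M)}{\ln(M/\gamma)}\ \longrightarrow\ \frac2{\mathrm{eff}(\ell)} \tag{9}
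$$

*whenever $\varepsilon\to0$ and $M/\gamma\to\infty$ with $\gamma\le\frac12$. We always have $\mathrm{eff}(\ell)\le1$, with equality if and only if*

$$
\frac1{2\max\{s,1-s\}}\ \le\ \frac{w(s)}{w(\frac12)}\ \le\ \frac1{2\min\{s,1-s\}}\qquad\text{for all }s\in(0,1). \tag{10}
$$

No relation among $\varepsilon$, $\gamma$, and $M$ is required. In particular, Eq. (9) covers both two models at high confidence and many models at fixed confidence.

The proof uses three lemmas. For a finitely supported distribution $\nu$ on $(0,1)$, put

$$
e_\nu:=\frac{(\mathbb E_\nu w)^2}{4\,\mathbb E_\nu[w^2\sigma^2]}.
$$

**Lemma 8** *For a tame loss, $\mathrm{eff}(\ell)=\inf_\nu e_\nu$, and distributions with at most two atoms suffice.*

**Lemma 9** *Let $\ell$ be tame and $0<\kappa<\mathrm{eff}(\ell)$. There are $t>0$ and $x_0\in(0,1)$ such that $T_t(\eta,q)\ge\frac\kappa2\min\{|\eta-q|,x_0\}^2$ for all $\eta,q\in[0,1]$.*

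**Lemma 10** *Let $\ell$ be tame, and fix $\nu$ and $\zeta>0$. If $\varepsilon$ is small enough and $n\varepsilon^2$ is large enough, then for all $M\ge1$,*

$$
P_\ell(n,\varepsilon,M)\ge\tfrac34\bigl(1-e^{-M\pi_0}\bigr),\qquad\text{where }\ \pi_0:=\exp\bigl(-(1+\zeta)\,e_\nu\,n\varepsilon^2/2\bigr).
$$

**Proof of Theorem 7** Write $\Lambda:=\ln(M/\gamma)$.

For the upper bound on $n_\ell$, assume $\mathrm{eff}(\ell)>0$ and take $\kappa,t,x_0$ as in Lemma 9. Put $x_1:=x_0^2/2$. Let $\varphi(x)=\kappa x^2/2$ for $x\le x_1$, continued by its tangent line for $x>x_1$. On $[0,1]$ we have $\varphi(x)\le\kappa x^2/2$ and $\varphi(x)\le\kappa x_1=\kappa x_0^2/2$. Lemma 2(a) then gives

$$
P_\ell(n,\varepsilon,M)\le Me^{-n\kappa\varepsilon^2/2}\qquad\text{for }\varepsilon\le x_1.
$$

Letting $\kappa\uparrow\mathrm{eff}(\ell)$ proves the upper bound in Eq. (9) and the lower bound on $E_\ell$.

For the converse, Lemma 10 with $M=1$ gives $E_\ell(\varepsilon)\le(1+\zeta)e_\nu\varepsilon^2/2$ for small $\varepsilon$. For general $M$, take

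$$
n=\Bigl\lfloor\frac{2\Lambda}{(1+\zeta)^2e_\nu\varepsilon^2}\Bigr\rfloor.
$$

Then $n\varepsilon^2\to\infty$, and eventually $M\pi_0\ge\gamma e^{\zeta\Lambda/(1+\zeta)}\ge4\gamma$. Since $\gamma\le\frac12$, concavity gives

$$
P_\ell(n,\varepsilon,M)\ge\tfrac34(1-e^{-4\gamma})\ge\tfrac32(1-e^{-2})\gamma>\gamma.
$$

Hence $n_\ell>n$. We let $\zeta\to0$ and optimize over $\nu$ by Lemma 8.

Finally, with $u=tw(s)$ we have the identity

$$
u-u^2s(1-s)=1-(1-su)\bigl(1-(1-s)u\bigr). \tag{11}
$$

At $s=\frac12$, this equals $1-(1-u/2)^2$, so $\mathrm{eff}(\ell)\le1$. If $\mathrm{eff}(\ell)=1$, every maximizing sequence in Eq. (2) must converge to $t=2/w(\frac12)$. Thus $\mathrm{eff}(\ell)=1$ exactly when Eq. (11) is at least $1$ for this $t$ and every $s$. This says that $u$ lies between $1/s$ and $1/(1-s)$, which is Eq. (10). ■

The same number governs parametric estimation. Consider a model $\eta_\theta$ with $\theta\in\mathbb R^d$ and true function $\eta=\eta_{\theta_0}$ taking values in $(0,1)$. Let $\mathbf g:=\nabla_\theta\eta_{\theta_0}(X)$, and suppose that

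$$
\mathbf G:=\mathbb E[\mathbf g\mathbf g^\top],\qquad\mathbf A:=\mathbb E[w(\eta)\,\mathbf g\mathbf g^\top],\qquad\mathbf B:=\mathbb E[w(\eta)^2\sigma^2(\eta)\,\mathbf g\mathbf g^\top]
$$

are finite and nonsingular. Under the usual regularity conditions, the empirical minimizer $\hat\theta$ is asymptotically normal with covariance $\mathbf V/n$, where $\mathbf V:=\mathbf A^{-1}\mathbf B\mathbf A^{-1}$ (van der Vaart, 1998, Chapter 5). The limit law of $n\|\eta_{\hat\theta}-\eta\|^2_{L^2(\mu)}$ is then a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $\mathbf{GV}$.

**Proposition 11** *For a tame loss and every $d$, the supremum of $\lambda_{\max}(\mathbf{GV})$ over all such models is $1/(4\,\mathrm{eff}(\ell))$.*

For every convex proper loss, the limit law is therefore stochastically at most $\chi^2_d/4$ in every regular model. No regular estimator has a better guarantee, because the Fisher information equals $4\mathbf G$ when $\eta\equiv\frac12$.

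## 4. Examples of loss functions

We evaluate several losses, most of them taken from Bao (2023, Section 4). The longer computations are in Appendix B.

**Shannon entropy.** The log loss has $w=1/\sigma^2$. Its efficiency is $1$, and $E_\ell(\varepsilon)=\varepsilon^2/2+\varepsilon^4/4+O(\varepsilon^6)$.

**Gini index.** The squared loss has constant weight. Its efficiency is also $1$, but $E_\ell(\varepsilon)\le\varepsilon^2/2+\varepsilon^4/36+O(\varepsilon^6)$.

**Tsallis and beta families.** The weights $s^{\alpha-2}+(1-s)^{\alpha-2}$ with $1\le\alpha\le2$ define convex losses. So do the weights $s^{\alpha-1}(1-s)^{\beta-1}$ with $\alpha,\beta\in[0,1]$, from the family of Buja et al. (2005). All of them satisfy Eq. (1). The choice $(\alpha,\beta)=(0,1)$ is the Poisson loss $\ell(y,q)=q-y-y\ln q$.

**Spherical entropy.** Here $w(s)=(s^2+(1-s)^2)^{-3/2}$, which falls below the band (10) near the endpoints. We obtain

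$$
\mathrm{eff}(\ell)=\sqrt2-\tfrac12\approx0.914.
$$

In the worst case, the spherical loss needs about $9.4\%$ more samples than any convex proper loss.

**Squared norm entropies.** For the negative entropy $\frac12\{s^\alpha+(1-s)^\alpha\}^{2/\alpha}$ with $\alpha>2$,

$$
\mathrm{eff}(\ell)\le\frac{4(\omega-1)}{\omega^2}<1,\qquad\text{where }\ \omega:=(\alpha-1)4^{1/\alpha}.
$$

**Boosting loss.** Here $w$ is proportional to $\sigma^{-3}$. The infimum in Eq. (2) is $-\infty$ for every $t>0$, so $\mathrm{eff}(\ell)=0$, although the modulus of convexity is quadratic at the origin.

## 5. Discussion

**Two hierarchies of proper losses.** The hierarchy based on moduli places the squared loss first, followed by the log and boosting losses. In worst-case sample complexity, the first two tie to leading order, their order is reversed in the next term of the error exponent, and the third has efficiency zero.

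The hierarchies differ because a modulus records only where the curvature is small, whereas Eq. (10) also limits how large it may be. For instance, let $w\ge1$ be bounded and continuous, with $w=1$ on $[\frac14,1]$. Its modulus agrees on $[0,\frac34]$ with that of the squared loss $w\equiv1$, because the Jensen gaps are never smaller and coincide on subintervals of $[\frac14,1]$. Yet evaluating Eq. (2) at $s=\frac12$ and $s=\frac18$ gives $\mathrm{eff}(\ell)\le64/(7w(\frac18))$, which can be arbitrarily small.

**More than two labels.** With $N$ labels, define $E_\ell$ using the expected total variation distance. The log loss still has exponent $I(\varepsilon)$, by the argument in Appendix A.2. However, convexity is no longer sufficient for optimality. Consider the separable losses

$$
\ell(y,\mathbf q)=-\phi'(q_y)+\sum_{i=1}^N\{q_i\phi'(q_i)-\phi(q_i)\},
$$

where $\phi\in C^2(0,1)$ and $\phi''>0$.

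**Proposition 12** *Let $N\ge3$. If a separable loss satisfies $E_\ell(\varepsilon)\ge(1-o(1))\,\varepsilon^2/2$, then $s\phi''(s)$ is constant on $(0,\frac12]$.*

In particular, the multiclass squared loss is convex but is not optimal for any $N\ge3$.

**Limitation of this work.** Our comparisons are between worst cases. On a particular problem, maximum likelihood can be strictly better than another convex loss. We also require a well-specified class; under misspecification, even the log and squared losses have no constant $L^1$ approximation factor (Li et al., 2026). For finite classes, optimality among all selection rules is established for the error exponent. The lower bound for growing $M$ concerns empirical minimization of tame losses, and we do not treat estimators that output a function outside the class.

## Appendix A. Proofs

### A.1. Proof of Lemma 2

**Proof** (a) Fix $\hat\eta$ with $\|\hat\eta-\eta\|_{L^1(\mu)}\ge\varepsilon$, and let $Z_i:=\ell(Y_i,\hat\eta(X_i))-\ell(Y_i,\eta(X_i))$. The subtracted term is almost surely finite. If $\hat\eta$ is an empirical minimizer, then $\sum_iZ_i\le0$. By Markov's and Jensen's inequalities,

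$$
\mathbb P\Bigl(\sum_iZ_i\le0\Bigr)\le\bigl(1-\mathbb E\,T_t(\eta(X),\hat\eta(X))\bigr)^n\le(1-\varphi(\varepsilon))^n.
$$

A union bound over the competitors completes the proof.

(b) Take the class of the two constant functions $\eta$ and $q$, and put $W:=\int_\eta^qw$. If $W=0$, their empirical losses always tie. Otherwise, the empirical loss of $q$ minus that of $\eta$ is $nW(\tau-\bar Y)$, where $\bar Y$ is the sample mean and $\eta<\tau<q$. Failure is the event $\bar Y\ge\tau$ when $\eta$ is true, and $\bar Y\le\tau$ when $q$ is true. Cramér's theorem gives the bound.

For $\eta=\frac{1-\varepsilon}2$ and $q=\frac{1+\varepsilon}2$, one of the two divergences is strictly increasing in $\tau\in(\eta,q)$ and the other is strictly decreasing. Both equal $I(\varepsilon)$ at $\tau=\frac12$. Their minimum is thus at most $I(\varepsilon)$, with equality only at $\tau=\frac12$. ■

### A.2. Proof of Corollary 4

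**Proof** The function $\varphi(x)=1-(1+x)e^{-x}$ has $\varphi'(x)=xe^{-x}\ge0$ and $\varphi''(x)=(1-x)e^{-x}\ge0$ on $[0,1]$. Theorem 3 and Lemma 2 give the bound on $P_\ell$ and Eq. (8).

For the Poisson loss and $q=\eta+\varepsilon$, we have $\tau=\varepsilon/\ln(q/\eta)$. The quantity $q\ln(q/\eta)$ tends to $\infty$ as $\eta\to0$, and to $-\ln(1-\varepsilon)$ as $\eta\to1-\varepsilon$. The latter is below $\varepsilon(1+\varepsilon)$ for $\varepsilon\le\frac23$: the ratio $(-\ln(1-\varepsilon)-\varepsilon)/\varepsilon^2$ is increasing, and it is below $1$ at $\varepsilon=\frac23$ because $\ln3<\frac{10}9$.

Hence some $\eta\in(0,1-\varepsilon)$ satisfies $q\ln(q/\eta)=\varepsilon(1+\varepsilon)$. For this $\eta$, we have $\tau=q/(1+\varepsilon)$ and $1-\tau=(1-\eta)/(1+\varepsilon)$, so

$$
\mathrm{kl}(\tau\,\|\,\eta)=\tau\ln\frac q\eta-\ln(1+\varepsilon)=\varepsilon-\ln(1+\varepsilon).
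$$

By Lemma 2(b), the lower bound in Eq. (8) is attained.

For the log loss, $1-T_{1/2}$ is the Hellinger affinity $\rho:=\sum_y\sqrt{p_yq_y}$ of the true and predicted label distributions. By Cauchy–Schwarz, their total variation distance $x$ satisfies

$$
x=\frac12\sum_y|\sqrt{p_y}-\sqrt{q_y}|\,(\sqrt{p_y}+\sqrt{q_y})\le\sqrt{1-\rho^2}.
$$

Lemma 2(a) with $\varphi(x)=1-\sqrt{1-x^2}$ gives $E_\ell\ge I$. ■

### A.3. Proof of Proposition 5

**Proof** Sufficiency is part of Corollary 4. Conversely, suppose $E_\ell=I$. By Lemma 2(b), $w$ has positive integral on every interval. Put $\eta_0:=\frac{1-\varepsilon}2$, $q_0:=\frac{1+\varepsilon}2$, and $W(\varepsilon):=\int_{\eta_0}^{q_0}w$. The equality case in Appendix A.1 gives $\tau(\eta_0,q_0)=\frac12$. By Lemma 2(b), the function

$$
q\mapsto\mathrm{kl}(\tau(\eta_0,q)\,\|\,\eta_0)-I(q-\eta_0)
$$

is nonnegative on $(\eta_0,1)$, and it vanishes at $q_0$.

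For almost every $\varepsilon$, both $\eta_0$ and $q_0$ are Lebesgue points of $w$. The function above is then differentiable at $q_0$, and its derivative must vanish. At that point,

$$
\partial_q\tau=\frac{\varepsilon\,w(q_0)}{2W(\varepsilon)},\qquad\partial_\tau\mathrm{kl}(\tau\,\|\,\eta_0)=2\operatorname{artanh}\varepsilon,\qquad I'(\varepsilon)=\frac\varepsilon{1-\varepsilon^2}.
$$

Together with the same argument for exchanged labels, this yields

$$
w(q_0)=w(\eta_0)=\frac{W(\varepsilon)}{(1-\varepsilon^2)\operatorname{artanh}\varepsilon}.
$$

Since $W'=\{w(\eta_0)+w(q_0)\}/2$ almost everywhere, the locally absolutely continuous function $W(\varepsilon)/\operatorname{artanh}\varepsilon$ has derivative zero almost everywhere. It is therefore a constant $c>0$. Thus $w(\frac{1\pm\varepsilon}2)=c/(1-\varepsilon^2)$, that is, $w=c/(4\sigma^2)$ almost everywhere. ■

### A.4. Proof of Lemma 8

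**Proof** Let $f_s(t):=tw(s)-t^2w(s)^2\sigma^2(s)$. Since $e_\nu=\max_{t\ge0}\mathbb E_{s\sim\nu}f_s(t)$, we have $\mathrm{eff}(\ell)\le e_\nu$ for every $\nu$.

Now let $\kappa>\mathrm{eff}(\ell)$. The sets $\{t\ge0\mid f_s(t)\ge\kappa\}$ are compact intervals, possibly empty, and have no common point. By Helly's theorem on the line, two of them are disjoint, say those indexed by $r$ and $s$. Thus $\max_{t\ge0}\min\{f_r(t),f_s(t)\}<\kappa$. Both functions are concave, so the minimax theorem provides a distribution $\nu$ on $\{r,s\}$ with $e_\nu<\kappa$. ■

### A.5. Proof of Lemma 9

**Proof** Choose $\kappa'\in(\kappa,\mathrm{eff}(\ell))$ and $t>0$ such that $u:=tw$ and $h:=\sigma^2u$ satisfy $u(1-h)\ge\kappa'$. Then

$$
0<h<1,\qquad u\ge\kappa',\qquad1-h\ge\kappa'\sigma^2. \tag{12}
$$

By tameness, $h$ extends continuously to $[0,1]$.

For $0<r<s<1$, let $A$ and $B$ be the integrals in Eq. (4) over $[r,s]$. Differentiating Eq. (4) gives

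$$
K(r,s):=-\partial_r\partial_sT_t(r,s)=(1-h(r))\,u(s)\,J,\qquad J:=(1-s)e^B+se^{-A}.
$$

In particular, $K\ge0$. Both $T_t$ and $\partial_sT_t$ vanish on the diagonal, so

$$
T_t(\eta,q)=\iint_{\eta<r<s<q}K(r,s)\,\mathrm dr\,\mathrm ds. \tag{13}
$$

We claim that, for each fixed $L$, we have $\liminf K(r,s)\ge\kappa'$ as $s-r\to0$ subject to $\int_r^s\sigma^{-2}\le L$. By compactness, we may assume $r,s\to c\in[0,1]$. If $c$ is interior, then $K\to(1-h(c))u(c)\ge\kappa'$. If $c$ is an endpoint, we use $A+B=\int_r^sh\sigma^{-2}\le L$ and distinguish three cases.

- If $h(c)=0$, then $A+B\to0$ and $J\to1$. The claim follows from $u\ge\kappa'$.
- If $0<h(c)<1$, then $u(s)\to\infty$ and $J\ge e^{-L}$, so $K\to\infty$.
- If $h(c)=1$, then $B=\ln\frac sr+o(1)$ and $A=\ln\frac{1-r}{1-s}+o(1)$. Hence $J=(1+o(1))\,\sigma^2(s)/\sigma^2(r)$ and $K=(1+o(1))\,(1-h(r))/\sigma^2(r)$. The claim follows from Eq. (12).

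Fix $\zeta\in(0,\frac12)$ with $(1-\zeta)(1-2\zeta)^2\kappa'\ge\kappa$, and put $x:=q-\eta$. For $r<s$ in the trimmed interval $[\eta+\zeta x,\,q-\zeta x]$, both $s/r$ and $(1-r)/(1-s)$ are at most $1+1/\zeta$. The claim applies with $L=2\ln(1+1/\zeta)$. It gives $x_0\in(0,1)$ such that $K(r,s)\ge(1-\zeta)\kappa'$ for all these pairs whenever $x\le x_0$.

Eq. (13) now yields $T_t(\eta,q)\ge\kappa x^2/2$ for $x\le x_0$. For $x>x_0$, we restrict the integral to a subinterval of length $x_0$. The remaining pairs $(\eta,q)$ are covered by the reduction after Eq. (4). ■

### A.6. Proof of Lemma 10

We use Kolmogorov's exponential lower bound (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\zeta'>0$, there are $z_0,c_0>0$ with the following property. If $U_i$ are independent and centered, with $|U_i|\le b$ and total variance $V$, then

$$
\mathbb P\Bigl(\sum_iU_i>z\sqrt V\Bigr)\ge e^{-(1+\zeta')z^2/2}\qquad\text{whenever }z\ge z_0\text{ and }zb\le c_0\sqrt V.
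$$

**Proof** Let $X=(S,\xi_1,\dots,\xi_M)$, where $S\sim\nu$ and the $\xi_j$ are independent uniform signs, independent of $S$. Set $\eta(X):=S$ and $\hat\eta_j(X):=S+\varepsilon\xi_j$. For small $\varepsilon$, each competitor takes values in $(0,1)$ and is at $L^1$ distance exactly $\varepsilon$ from $\eta$.

The excess loss of $\hat\eta_j$ on observation $i$ is

$$
\int_{S_i}^{S_i+\varepsilon\xi_{ij}}(s-Y_i)\,w(s)\,\mathrm ds=m_i+d_i\xi_{ij},
$$

where $m_i$ and $d_i$ depend only on $(S_i,Y_i)$. Since $w$ is continuous and $\nu$ has finite support, uniformly in $i$,

$$
m_i=O(\varepsilon),\qquad\mathbb Em_i=\frac{\varepsilon^2}2\bigl(\mathbb E_\nu w+o(1)\bigr),\qquad d_i=\varepsilon\bigl\{(S_i-Y_i)w(S_i)+o(1)\bigr\}.
$$

As $\varepsilon\to0$ and $n\varepsilon^2\to\infty$, Chebyshev's inequality gives, in probability,

$$
\frac{\sum_im_i}{n\varepsilon^2}\to\frac{\mathbb E_\nu w}2,\qquad\frac{\sum_id_i^2}{n\varepsilon^2}\to\mathbb E_\nu[w^2\sigma^2].
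$$

Put $V:=\sum_id_i^2$ and $z:=\sum_im_i/\sqrt V$. On an event of probability at least $\frac34$, determined by $(S_i,Y_i)_{i\le n}$, we thus have

$$
z=(1+o(1))\sqrt{e_\nu n\varepsilon^2}\qquad\text{and}\qquad\frac{z\max_i|d_i|}{\sqrt V}=O(\varepsilon).
$$

Condition on such values of $(S_i,Y_i)_{i\le n}$. The signs $\xi_{ij}$ remain independent and uniform. Kolmogorov's bound with $U_i=-d_i\xi_{ij}$ and $\zeta'=\zeta/2$ shows that each competitor strictly beats $\eta$ with conditional probability at least $\pi_0$, once $\varepsilon$ is small and $n\varepsilon^2$ is large. These $M$ events are conditionally independent, and any one of them causes failure. The failure probability is therefore at least $\frac34(1-e^{-M\pi_0})$. None of the thresholds depends on $M$. ■

### A.7. Proof of Proposition 11

**Proof** For the upper bound, let $0<\kappa<\mathrm{eff}(\ell)$. Eq. (2) provides $t>0$ with $t\mathbf A-t^2\mathbf B\succeq\kappa\mathbf G$. Put

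$$
\mathbf C:=t\mathbf A^{-1/2}\mathbf B\mathbf A^{-1/2},\qquad\tilde{\mathbf G}:=t^{-1}\mathbf A^{-1/2}\mathbf G\mathbf A^{-1/2}.
$$

Then $\kappa\tilde{\mathbf G}\preceq\mathbf I-\mathbf C$. The matrix $\mathbf{GV}$ is similar to $\tilde{\mathbf G}\mathbf C$, and hence to

$$
\mathbf C^{1/2}\tilde{\mathbf G}\mathbf C^{1/2}\preceq\frac{\mathbf C-\mathbf C^2}\kappa\preceq\frac{\mathbf I}{4\kappa}.
$$

For the lower bound, let $X=(S,j)$ with $S\sim\nu$ and an independent uniform index $j\in\{1,\dots,d\}$. The model $\eta_\theta(X)=S+\theta_j$ at $\theta_0=0$ has $\mathbf{GV}=\mathbf I/(4e_\nu)$. Lemma 8 completes the proof. ■

### A.8. Proof of Proposition 12

**Proof** Write $k(s):=s\phi''(s)$ and fix $a,a'\in(0,\frac12)$. Since $N\ge3$, there are strictly positive probability vectors with first coordinate $\frac12$ and second coordinate $a$ or $a'$, respectively. Let the true distribution $\mathbf p(X)$ be one of these two vectors, each with probability $\frac12$.

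Put $\xi_1:=1$ and $\xi_i:=-1$ for $i\ge2$, so that $\sum_ip_i\xi_i=0$. The competitor $q_i:=p_i(1+2\varepsilon\xi_i)$ is at total variation distance $\varepsilon$ from $\mathbf p$. Define

$$
U:=2k(p_Y)\xi_Y-2\sum_ip_ik(p_i)\xi_i.
$$

A first-order expansion shows that the excess loss is $Z=-\varepsilon U+o(\varepsilon)$. Its mean is the expected Bregman divergence generated by $\sum_i\phi(p_i)$, so

$$
\mathbb EZ=2\varepsilon^2\,\mathbb E\sum_ip_ik(p_i)+o(\varepsilon^2)=\varepsilon^2\,\mathbb E[\xi_YU]+o(\varepsilon^2).
$$

Thus $\varepsilon^{-2}\ln\mathbb Ee^{-tZ}\to-t\,\mathbb E[\xi_YU]+t^2\,\mathbb E[U^2]/2$, locally uniformly in $t$. These functions are convex and the limit is a strictly convex quadratic, so their minima converge. Cramér's theorem gives

$$
E_\ell(\varepsilon)\le\frac{(\mathbb E[\xi_YU])^2}{\mathbb E[U^2]}\cdot\frac{\varepsilon^2}2+o(\varepsilon^2).
$$

Since $\xi_Y^2=1$, the ratio is at most $1$ by Cauchy–Schwarz. The hypothesis forces equality, so $U=\lambda\xi_Y$ almost surely for a constant $\lambda$. Subtracting the values of $U$ at $Y=1$ and $Y=2$, at each of the two inputs, gives

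$$
k(\tfrac12)+k(a)=\lambda=k(\tfrac12)+k(a').
$$

Hence $k$ is constant on $(0,\frac12)$, and on $(0,\frac12]$ by continuity. ■

## Appendix B. Additional derivations for examples

### B.1. Gini index

For a constant weight and $q=\eta+\varepsilon$, we have $\tau=\eta+\varepsilon/2$. Take $\eta=\frac12-\frac\varepsilon6$. Using $\sigma^{-2}(s)=4+16(s-\frac12)^2+O((s-\frac12)^4)$, we get

$$
\mathrm{kl}(\tau\,\|\,\eta)=\int_\eta^\tau\frac{\tau-s}{\sigma^2(s)}\,\mathrm ds=\frac{\varepsilon^2}2+\frac{\varepsilon^4}{36}+O(\varepsilon^6).
$$

Lemma 2(b) gives the stated bound.

### B.2. Squared norm entropies

Suppose that $w(0+)=1$ and $w(\frac12)=\omega\ge2$. Evaluating Eq. (2) as $s\to0$ and at $s=\frac12$ gives

$$
\mathrm{eff}(\ell)\le\max_{t\ge0}\min\Bigl\{t,\ t\omega-\frac{t^2\omega^2}4\Bigr\}=\frac{4(\omega-1)}{\omega^2}. \tag{14}
$$

Indeed, the two functions cross at $t=4(\omega-1)/\omega^2\ge2/\omega$, and the second one decreases beyond that point.

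For the squared $\alpha$-norm entropy, write $r:=\{s^\alpha+(1-s)^\alpha\}^{1/\alpha}$. Then

$$
w(s)=(2-\alpha)\,r^{2-2\alpha}\{s^{\alpha-1}-(1-s)^{\alpha-1}\}^2+(\alpha-1)\,r^{2-\alpha}\{s^{\alpha-2}+(1-s)^{\alpha-2}\}.
$$

For $\alpha>2$, this gives $w(0+)=1$ and $w(\frac12)=(\alpha-1)4^{1/\alpha}>2$, so Eq. (14) applies.

### B.3. Spherical entropy

Let $r:=\sqrt{s^2+(1-s)^2}\in[2^{-1/2},1)$, so that $w=r^{-3}$ and $\sigma^2=(1-r^2)/2$. Eq. (14) with $\omega=2\sqrt2$ gives $\mathrm{eff}(\ell)\le t_*:=\sqrt2-\frac12$.

Conversely, the inequality $t_*w-t_*^2w^2\sigma^2\ge t_*$ is equivalent to

$$
t_*\le\frac{2r^3(1-r^3)}{1-r^2}=2r^3\Bigl(1+\frac{r^2}{1+r}\Bigr).
$$

The right side is increasing in $r$ and equals $t_*$ at $r=2^{-1/2}$. Hence $\mathrm{eff}(\ell)=\sqrt2-\frac12$.
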